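# Budget Allocation with Propagating Influence and Arbitrary Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser who pays influencers must decide how much to pay each of them, and an influencer promotes a product only after being convinced of it. We extend the target-side model of Alon, Gamzu and Tennenholtz to this setting. An active node influences its neighbors in proportion to its budget, a node becomes active when the influence on it reaches a known threshold, and the process runs for any number of rounds.

In the classical cascade models, arbitrary thresholds make influence maximization NP-hard to approximate within $n^{1-\delta}$. We show that this barrier disappears when influence is paid for and payments are not capped. Suppose that a direct payment to a node is at least as effective as a payment to its neighbor. Then we obtain a $(\log n)^{1+o(1)}$-approximation in randomized quasi-polynomial time, exceeding the budget by a factor of at most $1+\epsilon$ for any fixed $\epsilon>0$. For activating a whole network at minimum cost, we obtain a polynomial-time $O(\log^2 n)$-approximation with arbitrary directed edge strengths. Both exponents are optimal unless NP has randomized quasi-polynomial algorithms. The first of these lower bounds allows a customer to be associated with several nodes.

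**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Approximation algorithms, budget allocation, threshold cascades, accumulative broadcast

## 1. INTRODUCTION

A marketing message often has no effect until it has been heard several times. This makes cascades hard to optimize. With fixed thresholds, a node can act as an AND gate, and no useful approximation for influence maximization is possible unless P = NP [12]. The general positive results therefore assume diminishing returns [12, 17], which excludes the need for repeated exposure.

Alon, Gamzu and Tennenholtz [1] found another route for a single round of influence. In their target-side model, a customer responds in an arbitrary monotone way to the total budget of her channels. They showed that the problem is hard when channels have capacities, but has an $O(\log B)$-approximation when only the total budget $B$ is limited. They left propagation outside the scope of their work.

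We ask whether the benefit of removing capacities survives propagation. Their argument does not extend round by round. It keeps one scale of thresholds and discards the rest, whereas a cascade may need all scales. Even a constant loss per round would be exponential in the number of rounds. We show that the total loss can nevertheless be kept nearly logarithmic.

### 1.1 The propagation model

A *network* has a set $V$ of $n$ nodes, a *threshold* $d_v\ge0$ for each node, and a *strength* $a_{uv}\ge0$ for each ordered pair. An *allocation* is a vector $b\in\mathbb N^V$ of cost $|b|=\sum_v b_v$. Initially no node is active. An inactive node $v$ becomes active once
$$a_{vv}b_v+\sum_{u\text{ active}}a_{uv}b_u\ \ge\ d_v ,$$
and this continues as long as possible. Nodes of threshold zero represent media channels. An unpaid node exerts no influence. Budgets are *divisible* if real values $b_v\ge 0$ are allowed.

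A network has *unit strengths* if all $a_{uv}\in\{0,1\}$. It has *direct payments* if $a_{vv}=1$ and $a_{uv}\le1$ for all $u,v$. This means that money spent on a person persuades her at least as well as money spent on her neighbor. Such self-loops were suggested in [1] for the source-side model. We consider two objectives.

- **Influence maximization.** We are given a budget $B$ and a set of customers. Customer $c$ has a weight $w_c\ge0$ and a set $V_c\subseteq V$, and is *won* if some node of $V_c$ becomes active. The goal is to maximize the weight won subject to $|b|\le B$. Counting active nodes is a special case.
- **Full activation.** The goal is a cheapest allocation that activates every node.

The uncapacitated model of [1], with arbitrary probability vectors, is a one-round case of the first problem. As in [1], replace a target by $B$ nodes with thresholds $1,\dots,B$, and weight the $k$th by the probability that trial $k$ is the first to succeed. Direct payments do not change this case, since they can be moved to an adjacent channel.

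We write $N$ for the input size. Approximation ratios are at least 1, and $\log$ has base 2.

### 1.2 Our results

**Influence maximization.** Let $m=\min\{B,n\}$ and fix $\epsilon>0$. For networks with direct payments, we give a randomized quasi-polynomial algorithm that spends at most $(1+\epsilon)B$. Its influence is within a factor
$$O\big(\log m\,(\log\log m)^2\big)$$
of the optimum for budget $B$ (Theorem 1). This is almost the one-round ratio of [1], for any thresholds and any number of rounds. In polynomial time the ratio is $O(m^\delta)$, for any fixed $\delta>0$. No extra budget is needed if strengths are unit and thresholds are at most $B/2$.

For unit strengths without self-loops, we obtain a ratio of $O(\log^3 n)$, again in quasi-polynomial time with budget $(1+\epsilon)B$ (Theorem 2). With capacities, a ratio of $n^{1-\delta}$ is NP-hard even with twice the budget (Proposition 1).

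**Full activation.** For arbitrary strengths we give a polynomial-time $O(\log^2 n)$-approximation (Theorem 4). For undirected networks with unit strengths, direct payments and divisible budgets, the ratio improves to 4. In that case a logarithmic ratio is possible even when the thresholds are unknown, provided they lie in a polynomial range (Theorem 5).

**Lower bounds.** Unless NP has randomized quasi-polynomial algorithms, no such algorithm achieves a ratio of $\log^{2-\delta}N$ for full activation, or $\log^{1-\delta}N$ for influence maximization with twice the budget (Theorem 3). The second bound uses sets $V_c$ with more than one node.

### 1.3 Related work

The source-side model of [1] was developed further by Soma et al. [20] using lattice submodularity. For cascades, Kempe, Kleinberg and Tardos [12] proved $n^{1-\delta}$-hardness with fixed thresholds, and Chen [5] proved $2^{\log^{1-\delta}n}$-hardness for activating everyone. Both bounds persist with partial incentives [8, 6]. In those models a payment lowers the recipient's threshold, and influence is passed on for free. In ours, as in [1], the payment determines the recipient's effort.

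Full activation with one channel, no self-loops and divisible budgets is the minimum-energy accumulative broadcast problem of Marić and Yates [16]. Baghaie, Krishnamachari and Molisch [2] gave logarithmic hardness and an $O(n^\delta)$-approximation for a delay-constrained variant. The benefit of accumulation in geometric networks is studied in [13]. For arbitrary directed gains, we know of no earlier polylogarithmic approximation or superlogarithmic hardness.

Several of our tools are borrowed. Replacing many small payments by one large payment to a sampled node is the idea of [1]. Our rounding is a variant of the tree rounding of Garg, Konjevod and Ravi [10]. Subsection 3.2 uses the greedy spider method of Klein and Ravi [14], which Calinescu et al. [4] applied to broadcast without accumulation. Our reduction combines the set cover gadget of [15, 9] with many scales, in the spirit of the hardness of unique coverage [7].

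## 2. MAXIMIZING INFLUENCE

In this section the network has direct payments, until stated otherwise. We compare the optimum with solutions in which each node is activated by a single neighbor. In such a solution, a node whose payment is comparable to its threshold may as well be activated directly. Payments therefore decrease geometrically along every remaining path. The rounding then charges each step according to the number of scales it skips. As a result, the losses due to depth and to the number of scales add instead of multiplying.

Delete all nodes with $d_v>B$, since budget $B$ cannot activate them. Discard the customers whose sets become empty or contain a channel. Each remaining node can be activated by a direct payment of $B$, so the total customer weight is at most $n\cdot\mathrm{OPT}$. For $d_v>0$, define the *price* $p_{uv}=d_v/a_{uv}$, which is infinite if $a_{uv}=0$. Note that $p_{uv}\ge d_v$.

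Let $\epsilon\in(0,1]$, and suppose first that $\epsilon B<3$. The optimum pays at most $B$ nodes, and each non-channel node that it activates has price at most $B$ from one of them. Hence giving all of $B$ to the best single node is a $3/\epsilon$-approximation. From now on we assume that $\epsilon B\ge3$.

Fix an integer $K\ge12/\epsilon$, and set
$$s=\lfloor\epsilon B/3\rfloor\ge\epsilon B/6,\qquad P=B+s,\qquad z_*=\lceil B/n\rceil,\qquad \Lambda=\lceil\log(4m)\rceil .$$
The *levels* are $P$ and the numbers $z_*2^k<P$ with $k\ge0$. We have $\log(P/z_*)\le\Lambda$, and there are at most $2\Lambda$ levels.

**Definition 1.** A *block* is a pair $\beta=(u,z)$ of a node and a level. It *reaches* $v$ if $p_{uv}\le z$. It is a *root* if $d_u\le Kz$. Its cost and *share* are
$$\mathrm{cost}(\beta)=\max\{z,\lceil d_u\rceil\},\quad \theta(\beta)=1\qquad\text{for a root},$$
$$\mathrm{cost}(\beta)=z,\quad \theta(\beta)=\lfloor\log(d_u/z)\rfloor/\Lambda\qquad\text{otherwise}.$$
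A *chain* is a sequence of blocks in which exactly the first is a root, and each block reaches the node of the next. A chain *reaches* customer $c$ if its last block reaches a node of $V_c$.

For a chain $\pi$, the quantities $\mathrm{cost}(\pi)$ and $\theta(\pi)$ refer to its last block only. We write $\pi\preceq\pi'$ if $\pi$ is a nonempty prefix of $\pi'$, possibly $\pi'$ itself. The chains form a forest under this order.

A prefix-closed set $F$ of chains defines an allocation: for each $\pi\in F$, pay $\mathrm{cost}(\pi)$ to the node of its last block. Denote the total by $\mathrm{cost}(F)$. The node of a root is activated by its own payment, and each block activates the node of the next. So this allocation wins every customer reached by $F$.

### 2.1 The algorithm

Set
$$\mu=\lceil\ln(2\Lambda)\rceil,\qquad \lambda=8\mu/\epsilon,\qquad \Phi=2K+(3+\mu)\Lambda,\qquad M=6\lambda\Phi B .$$
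Our linear program has a variable $x_\pi\ge0$ for each chain, and a variable $g_{c,\pi}\ge0$ whenever $\pi$ reaches $c$. Write $g_c=\sum_\pi g_{c,\pi}$ and $G_c(\pi)=\sum_{\pi'\succeq\pi}g_{c,\pi'}$. The program is
$$\max\sum_c w_cg_c\quad\text{subject to}\quad g_c\le1,\qquad G_c(\pi)\le x_\pi,\qquad \sum_\pi\frac{\mathrm{cost}(\pi)}{\theta(\pi)}\,x_\pi\le M .$$

Solve it, and discard each chain that has a prefix $\pi$ with $x_\pi=0$. These chains do not contribute to the objective. Put $\xi_\pi=x_\pi/\theta(\pi)$, let $\pi^-$ denote $\pi$ without its last block, and set $k_\emptyset=\xi_\emptyset=1$. Repeat the following steps $24n$ times, and return the best allocation found.

1. **Round.** Process the chains, shorter ones first. Obtain $k_\pi$ by randomly rounding $k_{\pi^-}\xi_\pi/\xi_{\pi^-}$ up or down to an integer, preserving its expectation. The set $F=\{\pi:k_\pi>0\}$ is prefix-closed.
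2. **Split.** List $F$ in depth-first preorder. Cut the list greedily into maximal consecutive segments, in each of which the chains other than the first have total cost at most $s$.
3. **Evaluate.** For each segment, evaluate the allocation defined by its prefix closure.

### 2.2 Analysis

**Lemma 1.** A chain has at most $H=1+\lfloor\Lambda/\log K\rfloor\le\Lambda$ blocks. Their shares sum to at most 2, and their costs sum to at most $P+s$.

*Proof.* Let the blocks be $(u_0,z_0),\dots,(u_k,z_k)$. For $i\ge1$ we have
$$z_{i-1}\ge p_{u_{i-1}u_i}\ge d_{u_i}>Kz_i ,$$
which bounds $k$. The share of block $i\ge1$ is at most $\log(z_{i-1}/z_i)/\Lambda$, and these terms telescope to at most 1. The root has share 1 and costs at most $P$. Since $z_1<B/K$, the other blocks cost at most $2B/K\le s$ in total. □

**Lemma 2.** For every node $u$, summing over all levels $z$ gives
$$\sum_z\frac{\mathrm{cost}(u,z)}{z\,\theta(u,z)}\le\Phi .$$

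*Proof.* Each level $z\ge d_u$ contributes 1, for a total of at most $2\Lambda$. The levels with $d_u/K\le z<d_u$ contribute a geometric series with ratio $1/2$ and first term at most $K$. The $i$th largest remaining level has $d_u/z>2^i$, so it contributes at most $\Lambda/i$. These last terms sum to at most $(1+\mu)\Lambda$. □

**Lemma 3.** The linear program has value at least $\mathrm{OPT}/2$.

*Proof.* Let $b$ be an optimal allocation that pays only active nodes. Independently *mark* each block $\beta=(u,z)$ with $b_u>0$, with probability
$$y_\beta=\min\{1,\ 2\lambda(b_u+z_*)/z\}.$$
Set $y_\beta=0$ for the other blocks.

Let $v$ be active under $b$, with $d_v>0$. Then $\sum_u b_u/p_{uv}\ge1$. The terms with $p_{uv}>P$ sum to at most $B/P$, so the others sum to at least $s/P\ge\epsilon/8$. For each paid $u$ with $p_{uv}\le P$, let $z$ be the least level that is at least $p_{uv}$, and call $(u,z)$ a *candidate* of $v$. Either $z=z_*$ or $z<2p_{uv}$. In both cases $y_{(u,z)}\ge\min\{1,\lambda b_u/p_{uv}\}$. Therefore
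$$\Pr[\text{no candidate of }v\text{ is marked}]\le e^{-\lambda\epsilon/8}\le\frac1{2\Lambda}.\tag{1}$$

The *search from $v$* inspects the candidates of $v$ in a fixed order of nondecreasing level, and selects the first marked one, say $(u,z)$. It fails if there is none. If $(u,z)$ is a root, the search stops. Otherwise it continues from $u$, which is active and has positive threshold. A successful search outputs the selected blocks in reverse order, and these form a chain.

When the search moves to $u$, all blocks inspected so far have level at most $z$. All candidates of $u$ have level at least $d_u>Kz$. Their marks are thus independent of the past, and (1) applies at every step. After $k$ non-root selections we have $K^kz_*<d_u\le P$, so there are at most $H$ steps. The search therefore succeeds with probability at least $1/2$.

For each customer $c$ won by $b$, fix an active node $v_c\in V_c$. Let $g_{c,\pi}$ be the probability that the search from $v_c$ outputs $\pi$. Then $1/2\le g_c\le1$. For other customers set $g_{c,\pi}=0$.

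For a chain $\pi$ ending in $\beta$, let $x_\pi$ be the probability that $\beta$ is marked and that a search beginning with the selection of $\beta$ outputs $\pi$. This event occurs whenever the search from $v_c$ outputs an extension of $\pi$. Hence $G_c(\pi)\le x_\pi$. The values $x_\pi$ of the chains ending in $\beta$ sum to at most $y_\beta$. By Lemma 2,
$$\sum_\pi\frac{\mathrm{cost}(\pi)}{\theta(\pi)}x_\pi\le2\lambda\Phi\sum_{u:\,b_u>0}(b_u+z_*)\le M,$$
since at most $m$ nodes are paid and $mz_*\le2B$. □

**Lemma 4.** We have $\mathbb E[\mathrm{cost}(F)]\le M$, and $F$ reaches each customer $c$ with probability at least $g_c/3$.

*Proof.* By induction $\mathbb E[k_\pi]=\xi_\pi$, which gives the first claim. Define
$$\Delta_\pi=\frac{k_\pi}{\xi_\pi}-\frac{k_{\pi^-}}{\xi_{\pi^-}} .$$
In the order of processing, these are martingale differences, so they are uncorrelated. The conditional variance of $k_\pi$ is at most its conditional mean. Hence $\mathbb E[\Delta_\pi^2]\le1/\xi_\pi$. The variable
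$$Y_c=\sum_\pi g_{c,\pi}\frac{k_\pi}{\xi_\pi}=g_c+\sum_\pi G_c(\pi)\Delta_\pi$$
has mean $g_c$. Using $G_c(\pi)\le x_\pi$ and Lemma 1,
$$\mathrm{Var}(Y_c)\le\sum_\pi\frac{\theta(\pi)G_c(\pi)^2}{x_\pi}\le\sum_\pi\theta(\pi)G_c(\pi)=\sum_{\pi'}g_{c,\pi'}\sum_{\pi\preceq\pi'}\theta(\pi)\le2g_c .$$
For $g_c>0$, the Cauchy–Schwarz inequality gives $\Pr[Y_c>0]\ge g_c^2/(g_c^2+2g_c)\ge g_c/3$. If $Y_c>0$, then $F$ reaches $c$. □

**Lemma 5.** Step 2 creates at most $1+\mathrm{cost}(F)/s$ segments. The prefix closure of each costs at most $P+2s$.

*Proof.* Whenever a new segment starts, its first chain and the non-first chains of the preceding segment together cost more than $s$. These groups are disjoint, which bounds the number of segments.

In preorder, a prefix of a chain in a segment either lies in that segment or is a prefix of its first chain. The prefixes of the first chain cost at most $P+s$ by Lemma 1, and the rest of the segment costs at most $s$. □

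These lemmas yield our main result.

**Theorem 1.** Consider a network with direct payments, $\epsilon\in(0,1]$ and an integer $K\ge12/\epsilon$. The algorithm runs in time $N^{O(1+\Lambda/\log K)}$ and spends at most $(1+\epsilon)B$. With probability at least $2/3$, its influence is within a factor
$$O\big(\epsilon^{-2}(K+\Lambda\log\Lambda)\log\Lambda\big)$$
of the optimum for budget $B$. If all finite prices are at most $B/2$, the guarantee for $\epsilon=1/2$ can be achieved while spending at most $B$.

*Proof.* There are $n^{O(H)}$ chains, which gives the running time. By Lemma 5, the cost is at most $B+3s\le(1+\epsilon)B$.

Let $X$ be the weight reached by $F$, and let $Q=1+\mathrm{cost}(F)/s$. Some segment wins weight at least $X/Q$. Lemmas 3 and 4 give $\mathbb E[X]\ge\mathrm{OPT}/6$ and $\mathbb E[Q]\le1+M/s$. Put
$$t=\frac{\mathrm{OPT}}{12(1+M/s)} .$$
The outcomes with $X<tQ$ contribute at most $\mathrm{OPT}/12$ to $\mathbb E[X]$. Since $X\le n\cdot\mathrm{OPT}$, we get $\Pr[X\ge tQ]\ge1/(12n)$. Thus some repetition wins weight at least $t$ with probability at least $1-e^{-2}$. The ratio follows from $M/s=O(\epsilon^{-2}\mu\Phi)$.

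For the last claim we may assume $n\ge2$. Take $\epsilon=1/2$, and use the top level $P=\lceil B/2\rceil$ instead. No finite price exceeds $P$, so (1) still holds. Also $d_v=p_{vv}\le P$, so the rest of the analysis is unchanged. The cost is at most $\lceil B/2\rceil+B/3\le B$. □

For fixed $\epsilon$, the choice $K=\max\{\lceil12/\epsilon\rceil,\Lambda\}$ gives ratio $O(\Lambda\log^2\Lambda)$ in time $N^{O(\Lambda/\log\Lambda)}$. Taking $K$ of order $m^{\delta/2}$ gives ratio $O(m^\delta)$ in polynomial time.

### 2.3 Discussion and extensions

**Networks without direct payments.** If every cascade must start at a channel, long paths cannot be shortened. We then use a theorem of Ghuge and Nagarajan [11]. Their input is a rooted digraph on $k$ vertices with nonnegative arc costs, a budget, and a monotone submodular function on vertex sets. In quasi-polynomial time, they find a rooted out-tree within the budget whose value is within $O(\log k)$ of the best such tree.

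**Theorem 2.** For networks with unit strengths and no self-loops, and $\epsilon\in(0,1]$, there is a quasi-polynomial algorithm that spends at most $(1+\epsilon)B$ and has ratio $O(\epsilon^{-2}\log^3n)$.

*Proof.* Round the thresholds up to integers. Build a digraph whose root has free arcs to the channels. For each node $u$ and threshold value $z$, add an arc of cost $z$ from $u$ to a new vertex $(u,z)$. Add free arcs from $(u,z)$ to the out-neighbors of $u$ with threshold at most $z$. A rooted out-tree gives an allocation of the same cost that activates its nodes. By [11], it suffices to show that some tree of cost at most $(1+\epsilon)B$ wins weight $\mathrm{OPT}/O(\epsilon^{-2}\log^2n)$.

Take an optimal allocation that pays only active nodes, and activate its nodes one at a time. Order its budget units by the activation times of their owners. Let $t_v\le B$ count the units owned by nodes activated before $v$. For an active non-channel node $v$, consider the first $d_v$ units owned by its in-neighbors. If $u$ owns the $i$th of them, then $u$ precedes $v$ and
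$$t_u+d_v-(i-1)\le t_v .\tag{2}$$
Taking $i=1$ shows by induction that the distance from the root satisfies $\mathrm{dist}(v)\le t_v$.

Give each unit an independent uniform priority in $[0,1]$. Among the first $\lceil\epsilon d_v/2\rceil$ of the units considered for $v$, take the one of least priority, and let its owner be the *parent* of $v$. Let the root be the parent of the channels. Let $z_u$ be the largest threshold of a child of $u$, or zero if there is none. By (2),
$$\mathrm{dist}(u)+z_u\le(1+\epsilon/2)B .\tag{3}$$

Put $L=2\ln(4n)/\epsilon$. With probability at least $3/4$, each $v$ chooses a unit of priority at most $L/d_v$. In that case, any $u$ with $z_u\ge B/n$ owns a unit of priority $r\le Ln/B$ such that $z_u\le\min\{B,L/r\}$. Since
$$\int_0^{Ln/B}\min\{B,L/r\}\,dr=L(1+\ln n),$$
Markov's inequality gives an outcome with $Z:=\sum_uz_u\le B+2BL(1+\ln n)$.

Take an Euler tour of the parent tree, charging $z_u$ for each traversal of the edge above $u$. Greedily deleting at most $4Z/(\epsilon B)$ traversals splits the tour into walks of charge at most $\epsilon B/2$ that together visit every node. Join the highest node of each walk to the root by a shortest path. By (3), the nodes of each walk are then spanned at cost at most $(1+\epsilon)B$. The best of these $O(\epsilon^{-2}\log^2n)$ trees is the one required. □

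Polynomial time is unlikely to suffice in Theorem 2. Take a directed Steiner tree instance with positive integer costs, and subdivide each arc twice. Let $W$ be the resulting number of nodes. Give the second new node on an arc of cost $z$ threshold $Wz$, the root threshold 0, and all other nodes threshold 1.

A tree of cost $C$ yields an allocation of cost at most $W(C+1)$. Conversely, an allocation $b$ connects its active terminals by arcs of total cost at most $|b|/W$. Guessing the optimum and repeating an $\alpha$-approximation on the uncovered terminals thus gives an $O(\alpha\log n)$-approximation for directed Steiner tree. Belgi [3] rules out deterministic polynomial-time polylogarithmic ratios for that problem under the Satisfiability Hypothesis.

**Capacities.** The following adaptation of a reduction in [12] shows that uncapped payments are essential.

**Proposition 1.** If payments have capacities, then for every fixed $\delta>0$ it is NP-hard to approximate the number of active nodes within $n^{1-\delta}$. This holds with unit strengths and direct payments, even if the algorithm may spend $2B$.

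*Proof.* It is NP-hard to decide whether $q$ elements have a set cover of size $k$ or none of size $4k$ [9]. Give each set a node with threshold and capacity $q+1$, pointing to its elements. The elements have threshold 2 and point to a hub of threshold $q+1$. The hub points to $f$ followers of threshold 1. All nodes other than sets have capacity 1. Let $B=(k+1)(q+1)$.

A cover of size $k$ lets us activate all followers. In the other case, budget $2B$ activates at most $4k$ sets. Then some element stays inactive, and so does the hub, so at most $2B$ followers become active. Take $f$ to be a sufficiently large polynomial. □

## 3. ACTIVATING THE ENTIRE NETWORK

We now show that the approximability of full activation is $\log^2n$, up to lower-order terms in the exponent. The same reduction shows that the exponent in Theorem 1 is optimal.

### 3.1 Hardness results

We use the following form of the PCP and parallel repetition theorems [19, 9]. There is a constant $\kappa>0$ such that, given a 3SAT formula of size $n_0$ and an integer $\ell$, one can construct in time $n_0^{O(\ell)}$:

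- a biregular bipartite graph $(X,Y,E)$;
- label sets $\Sigma$ for $X$ and $\Sigma'$ for $Y$, of size $2^{O(\ell)}$;
- a surjection $\pi_{xy}:\Sigma\to\Sigma'$ for each edge.

A labeling satisfies an edge $xy$ if $\pi_{xy}$ maps the label of $x$ to that of $y$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise none satisfies more than a $2^{-\kappa\ell}$ fraction.

We also use a family $\mathcal E$ of functions $\Sigma'\to\{0,1\}$ that realizes every pattern on every set of at most $\ell$ labels. Such a family can be constructed in time $2^{O(\ell)}$ [18].

**The construction.** Let $J=\lfloor\kappa\ell/5\rfloor$ and $D=2^J$. The *scales* are $2,4,\dots,D$. Duplicating all vertices of $X$ equally often does not change the best fraction of satisfied edges. So we may assume that the degree $\Delta$ of the vertices in $Y$ is at least $4D$. Choose a prime $q\in[\Delta/2,\Delta]$, and identify $q$ neighbors of each $y$ with $\mathbb F_q$.

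A *sample* $\tau$ consists of a scale $d$, a vertex $y$, and elements $\alpha,\beta\in\mathbb F_q$ with $\beta\ne0$. Its *members* are the distinct neighbors $x_i=\alpha+\beta i$ of $y$, for $1\le i\le2d$. The first $d$ form half 0 and the others form half 1. A uniform sample of a given scale has two properties.

- **(a)** The distribution of $(y,x_i)$ is pointwise at most twice that of a uniform edge.
- **(b)** For $i\ne j$, the distribution of $(y,x_i,x_j)$ is pointwise at most 8 times that of a uniform $y$ with two independent uniform neighbors.

The network has unit strengths and direct payments. It has a channel $(x,\sigma)$ for each $x\in X$ and $\sigma\in\Sigma$. For each sample $\tau$, label $\gamma\in\Sigma'$ and $h\in\{0,1\}$, it has a *gate* $(\tau,\gamma,h)$ of threshold $d$. This gate has an edge from $(x_i,\sigma)$ whenever $x_i$ is in half $h$ and $\pi_{x_iy}(\sigma)=\gamma$. For each $\tau$ and each $e\in\mathcal E$, there is a unit-weight customer with node set $\{(\tau,\gamma,e(\gamma)):\gamma\in\Sigma'\}$.

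**Lemma 6.** Let $\rho=\ell J/40$, with $\ell$ sufficiently large. If the formula is satisfiable, budget $|X|$ wins all customers. Otherwise no allocation of cost at most $\rho|X|$ wins all customers, even with divisible budgets.

*Proof.* Given a satisfying labeling, pay 1 to the channel of each $x$ and its label. In every sample, both gates of the label of $y$ become active. This wins all customers.

Now suppose that the formula is unsatisfiable, and that $b$ wins all customers with $|b|\le\rho|X|$. Move any payment on a gate to an adjacent channel. Write
$$b_x=\sum_\sigma b_{(x,\sigma)},\qquad b_{xy}(\gamma)=\sum_{\sigma:\,\pi_{xy}(\sigma)=\gamma}b_{(x,\sigma)} .$$
Call $x$ *light* if $b_x\le T:=16D\rho$. Fix a scale $d$. By (a) and Markov's inequality, all members of a sample are light with probability at least $3/4$.

Label each light $x$ by $\sigma$ with probability at least $b_{(x,\sigma)}/T$, and label the other vertices of $X$ arbitrarily. Label each $y$ by projecting an independently drawn label of a random neighbor. This labeling satisfies at most a $2^{-\kappa\ell}$ fraction of the edges. Hence, for a uniform $y$ and independent neighbors $x,x'$,
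$$\mathbb E\Big[\mathbf 1_{x,x'\text{ light}}\sum_\gamma b_{xy}(\gamma)\,b_{x'y}(\gamma)\Big]\le T^22^{-\kappa\ell}.$$
Define the *overlap* of a sample as the sum of $b_{x_iy}(\gamma)b_{x_jy}(\gamma)$ over all $\gamma$ and all ordered pairs of distinct light members. By (b), its expectation is at most
$$32D^2T^22^{-\kappa\ell}\le2^{13}\rho^22^{-\kappa\ell/5}\le1/4 .$$
Call a sample *good* if all its members are light and its overlap is less than 1. At least half the samples of scale $d$ are good.

In a good sample, two gates with the same label cannot both be active, since the overlap would be at least $2d^2$. If at most $\ell$ of its gates were active, some $e\in\mathcal E$ would avoid all of them, and a customer would be lost. So more than $\ell$ of its gates are active.

Each of these gates receives at least $d/2$ from a single member. Otherwise its total input $S\ge d$ would create overlap at least $S(S-d/2)\ge d^2/2>1$. A good sample thus has more than $\ell$ pairs $(i,\gamma)$ with $b_{x_iy}(\gamma)\ge d/2$.

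Let $\nu_d$ be the expected number of labels $\gamma$ with $b_{xy}(\gamma)\ge d/2$, for a uniform edge $xy$. By (a), we have $4d\nu_d\ge\ell/2$. For every $t\ge0$, the scales $d\le2t$ sum to at most $4t$. Therefore
$$\frac{\ell J}{8}\le\sum_dd\,\nu_d\le4\,\mathbb E_x[b_x]\le4\rho=\frac{\ell J}{10},$$
a contradiction. □

**Theorem 3.** Fix $\delta\in(0,1)$. Unless NP has randomized quasi-polynomial algorithms, no such algorithm achieves either of the following:

1. ratio $\log^{1-\delta}N$ for influence maximization with general sets $V_c$, even with unit strengths, direct payments and permission to spend $2B$;
2. ratio $\log^{2-\delta}N$ for full activation with arbitrary strengths, for either integral or divisible budgets.

*Proof.* Take $\ell=\lceil(\log n_0)^{3/\delta}\rceil$. The instances have quasi-polynomial size $N\le n_0^{O(\ell)}$, and $\rho=\Omega(\ell^2)=\omega(\log^{2-\delta}N)$.

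For the first part, run the algorithm with $B=|X|$ repeatedly on the customers not yet won, and add up the allocations. If the formula is satisfiable, $O(\log^{2-\delta}N)$ runs win all customers with high probability. The total cost is less than $\rho|X|$, which by Lemma 6 is impossible for an unsatisfiable formula.

For the second part, let $W$ be the number of customers. Give each customer private copies of her gates, and multiply all thresholds by $W$. Join every two gates of the same customer in both directions with strength $WD$.

If the formula is satisfiable, pay $W$ to each chosen channel and 1 to an active gate of each customer. This activates everything at cost at most $2W|X|$. Conversely, suppose that $b$ activates everything. The first active gate of each customer is activated by channels and its own payment alone. Moving gate payments to channels and dividing by $W$ therefore wins all customers of the original instance. For an unsatisfiable formula, this forces $|b|>\rho W|X|$. □

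The second part remains valid if we delete the self-loops, give the channels threshold 1, and feed them from one new channel. It therefore applies to accumulative broadcast with arbitrary directed gains.

### 3.2 An algorithm for arbitrary networks

Assume that full activation is feasible. Replace each self-loop at $v$ by an edge of the same strength from a new private channel. This at most doubles $n$ and the optimum, and solutions translate back at no extra cost.

Let $R$ be the set of channels, and assume $R\ne V$. Let $b$ be an optimal allocation and $B=|b|$. In this subsection a block $(u,z)$ is any payment $z$ to a node $u$. It costs $z$, and it reaches $v\notin R$ if $z\ge p_{uv}=d_v/a_{uv}$. Let $\mathrm{dist}$ denote distance under the arc lengths $\lceil p_{uv}\rceil$. For divisible budgets, omit the ceilings throughout.

**The algorithm.** We maintain a set of bought blocks and a set $\mathcal H$ of *heads*, such that every node is reachable from $R\cup\mathcal H$ through bought blocks. Initially $\mathcal H=V\setminus R$. While $\mathcal H\ne\emptyset$, do the following.

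1. Grow a spanning forest from $R\cup\mathcal H$ through the bought blocks. Let $T_h$ be the node set of the tree of head $h$.
2. A *spider* consists of a block $\beta=(u,z)$ and a nonempty set $I$ of heads $h$ with $u\notin T_h$. Its cost is $z+\sum_{h\in I}\mathrm{dist}(\beta,h)$, where $\mathrm{dist}(\beta,h)$ is the least distance to $h$ from a node that $\beta$ reaches. Find a spider of least cost per head.
3. Buy its block and the blocks along its shortest paths, and remove $I$ from $\mathcal H$.

Step 2 takes polynomial time: only the values $z=\lceil p_{uv}\rceil$ matter, and for each block we can sort the heads by distance. The invariant is preserved because $u$ is reachable from $R$ or from a head outside $I$. At the end, the bought blocks activate every node.

**Lemma 7.** There is a number $C=O(B\log n)$ such that in every iteration some spider has cost per head at most $2C/|\mathcal H|$.

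*Proof.* Let $z_*=\lceil B/n\rceil$. For each $u$ with $b_u>0$ and each $z=z_*2^k<4B$ with $k\ge 0$, put $y_{(u,z)}=4(b_u+z_*)/z$. Then $C:=\sum z\,y_{(u,z)}=O(B\log n)$.

Let $v\notin R$. The nodes $u$ activated before $v$ with $p_{uv}\le2B$ satisfy $\sum b_u/p_{uv}\ge1/2$. Each paid node among them has a block that reaches $v$ and has $y$-value at least $\min\{1,2b_u/p_{uv}\}$. So the blocks at earlier nodes that reach $v$ have total $y$-value at least 1.

Fix a head $h$. Form a flow network with arcs from each node to its blocks, and from each block to the nodes it reaches. Give block $\beta$ capacity $y_\beta$, and let $V\setminus T_h$ be the sources. Suppose that deleting some blocks separates $h$ from the sources, and let $v$ be the unreachable node that $b$ activates first. All blocks at earlier nodes that reach $v$ must have been deleted. Every cut thus has capacity at least 1, and there is a unit flow to $h$.

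Decompose this flow into paths whose first block is their only block at a node outside $T_h$. Let $f_{h,\beta}\le y_\beta$ be the flow on paths with first block $\beta$. Then $\sum_\beta f_{h,\beta}=1$ and
$$\sum_\beta f_{h,\beta}\,\mathrm{dist}(\beta,h)\le\sum_{(u,z):\,u\in T_h}z\,y_{(u,z)} .$$
The sets $T_h$ are disjoint, so the right-hand sides sum to at most $C$.

For $0<t\le y_\beta$, consider the spider with block $\beta$ and heads $\{h:f_{h,\beta}\ge t\}$, when this set is nonempty. Integrate over $t$ and sum over $\beta$. The total cost is at most $2C$, and the total number of heads is $|\mathcal H|$. One of these spiders is therefore as claimed. □

**Theorem 4.** Full activation has a deterministic polynomial-time $O(\log^2n)$-approximation, for arbitrary nonnegative strengths and thresholds, with integral or divisible budgets.

*Proof.* By Lemma 7, an iteration that removes $i$ of $k$ heads costs at most $2Ci/k$. The total cost is at most $2C(1+\ln n)$. □

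### 3.3 Undirected networks

Symmetry allows a much better ratio. It also lets us handle unknown thresholds, if the advertiser can increase payments over time and observe who is active.

**Theorem 5.** Consider undirected networks with unit strengths, direct payments and divisible budgets.

1. Full activation has a polynomial-time 4-approximation.
2. If the thresholds are unknown numbers in $[1,D]$, an adaptive algorithm activates every node at $O(\log(nD))$ times the optimal cost for the true thresholds.

*Proof.* Let $\Gamma[v]$ be the closed neighborhood of $v$. Let $x^*\ge0$ minimize $|x|$ subject to $x(\Gamma[v])\ge d_v$ for all $v$. Every feasible allocation satisfies these constraints, so $|x^*|\le\mathrm{OPT}$.

For the first part, start with $b=2x^*$. While some node is inactive, choose an inactive $u$ of largest threshold, and add $d_u$ to $b_u$. This activates all of $\Gamma[u]$. Before the payment, the active nodes in $\Gamma[u]$ had $x^*$-mass less than $d_u/2$. So the payment newly activates mass more than $d_u/2$. The added payments therefore total at most $2|x^*|$.

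For the second part, keep a vector $x$, initially $1/n$ everywhere, and maintain payments $4x$ in addition to the extra payments below. To *double at $v$* means to double $x$ on $\Gamma[v]$. We do this only when $x(\Gamma[v])<d_v$. Such a step raises $|x|$ by less than $d_v$, and raises $\sum_wx^*_w\log(nx_w)$ by at least $d_v$. Since $x_w\le2D$ always holds,
$$|x|\le1+|x^*|\log(2nD).$$

In each round, choose an inactive $u$ that maximizes $S=x(\Gamma[u])$. If its active neighbors have mass at least $S/2$, then $d_u>2S$, and we double at $u$. Otherwise we pay $u$ an extra $2S$, with two possible outcomes.

- All of $\Gamma[u]$ becomes active. Then mass at least $S/2$ has been newly activated.
- Some $v\in\Gamma[u]$ stays inactive, where we take $v=u$ if possible. Then $d_v>2S$ and $x(\Gamma[v])\le S$. We double at $v$ until $x(\Gamma[v])\ge2S$, which raises $|x|$ by at least $S$.

Every round activates a node or doubles, so the process ends. In terms of the final $x$, the extra payments of the two kinds total at most $4|x|$ and $2|x|$. The total cost is at most $10|x|$, and the claim follows since $|x^*|\ge1$. □

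## 4. CONCLUDING REMARKS

Removing capacities makes paid influence approximable under arbitrary thresholds, however many rounds the cascade takes. With direct payments, quasi-polynomial time and slightly more budget, the ratio is nearly the one known for a single round.

We do not know whether a polylogarithmic ratio in Theorem 1 is possible in polynomial time, or whether its $\log\log m$ factors are necessary. Our maximization results also need the thresholds of relaying nodes to be known. It would be interesting to compete with the best adaptive policy when these thresholds are random.
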